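# Optimality conditions without surjectivity for a stationary MHD system controlled by electrode currents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal control problem of Griesse and Kunisch for stationary magnetohydrodynamics (MHD) in velocity-current formulation is considered for data of arbitrary size. The vessel and the boundary velocity are assumed smooth near one point of an electrode, and the field of the permanent magnet is assumed to be of class $W^{1,6}$ in the fluid. If the injected current may be redistributed near that point, every local minimizer satisfies the first order optimality system, although the linearized state equation need not be surjective. On bounded sets, finitely many additional current profiles suffice. For the original three scalar controls and a generic profile of the injected current, a unique multiplier exists at every local minimizer with nonzero injected current. Global minimizers exist without smallness conditions if the boundary velocity is tangential, or else under a flux condition and a suitable observation of the magnetic field or the current.

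**Key words.** optimal control, magnetohydrodynamics, necessary optimality conditions, abnormal multipliers, unique continuation

**AMS subject classifications.** 49K20, 49J20, 76W05, 35B60

## 1. Introduction

A liquid metal can be set in motion by passing a current through it and exposing it to a magnetic field. The resulting Lorentz force is the product of two quantities, each of which can be influenced from outside the vessel. We show that this product structure can replace the constraint qualification in the optimal control of such flows.

Our starting point is the work of Griesse and Kunisch [12], who control the stationary MHD system through the amplitudes of an injected current, a coil current, and a permanent magnet. Their main result [12, Thm. 3.11] provides a Lagrange multiplier under two hypotheses. The boundary velocity and the injected current must be small, and the linearized state equation must be surjective at the minimizer. The second hypothesis concerns the unknown solution. It is not verified by [12, Prop. 3.7], where viscosity and conductivity are varied at a fixed state, because minimizers move with these parameters.

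We add two regularity requirements to their setting. The vessel and the boundary velocity are smooth near one point of an electrode, and the field of the magnet is of class $W^{1,6}$ in the fluid. With no smallness condition, we prove the following.

1. If the injected current can be redistributed in an arbitrarily small neighborhood of that point, then *every* local minimizer has a Lagrange multiplier. For the minimizers in a given bounded set, finitely many additional current profiles suffice (Theorem 3.8). Surjectivity can fail in this setting, however many currents are controlled (Example 3.4).
2. For the three controls of [12] and a generic profile of the injected current, surjectivity holds at all feasible points with nonzero injected current. The last restriction is unnecessary if the flow is driven by the Lorentz force alone (Theorem 4.1).
3. Global minimizers exist if the boundary velocity is tangential. They also exist for arbitrary through-flow with zero flux through each boundary component, provided that the objective observes the whole current, or observes the magnetic field somewhere in a connected exterior (Proposition 3.2).

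The first two results rest on Proposition 3.6. It states that whenever the linearization fails to be surjective, the second derivative of the constraint has infinite negative index in every missing direction.

Let us relate this to earlier work. The velocity-current formulation is due to Meir and Schmidt [19]. Optimality systems for other MHD models appear in [3, 6, 15]. The multiplier rules for stationary flows that we know of, when the objective has a nonzero multiplier, rely on surjectivity. This is either assumed or obtained from small data, as in [12], or obtained from controls that act directly on the velocity; see [9]. Unique continuation results for adjoint MHD systems [5, 14, 17] start from the vanishing of both the fluid and the magnetic component. Electric controls give first order information only on the latter, and we extract the former from the second derivative. De Nitti, Rissel, and Xu [7] exploit the quadratic Lorentz force for a different purpose, the controllability of time-dependent periodic flows by forcing in the induction equation.

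Several of our tools are borrowed. Index bounds at abnormal minimizers go back to Arutyunov [4] and to Agrachev and Sarychev [1], and our penalty argument follows [4]. Probing a boundary with singular harmonic functions is a device from inverse problems [2]. The genericity proof follows the pattern of Henry's transversality theorem [13]. The existence proof uses Leray's contradiction argument. Its tangential case is close to [3], which treats other electromagnetic boundary conditions; see also [8].

Section 2 collects the analytic tools. Section 3 contains the control problem and the main theorem, and section 4 treats three scalar controls. Section 5 lists open questions. Two proofs are deferred to appendices.

In the fluid region $\Omega\subset\mathbb R^3$, the velocity $u$, pressure $p$, current density $J$, and electric potential $\phi$ satisfy

$$\varrho(u\cdot\nabla)u-\eta\Delta u+\nabla p=J\times B+g,\qquad \operatorname{div}u=0,\tag{1.1}$$

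$$\sigma^{-1}J+\nabla\phi=u\times B,\qquad \operatorname{div}J=0.\tag{1.2}$$

On $\partial\Omega$ we prescribe $u=h$. The normal current $J\cdot n$ equals that of the injected current on the electrodes and vanishes elsewhere. The field $B$ is generated by all currents and by a permanent magnet. The constants $\varrho,\eta,\sigma$ and the permeability $\mu$ are arbitrary positive numbers. The model of [12] has body force $g=0$.

## 2. Function spaces and operators

Let $\Omega$ be a bounded Lipschitz domain with outer normal $n$. Points of $\mathbb R^3$ are denoted by $\xi$ and the unit vectors by $\mathbf e_i$. We write $(\cdot,\cdot)$ for the $L^2(\Omega)$ product, and a subscript indicates another domain or space. Currents are always extended by zero. Set

$$V_1=\{v\in H_0^1(\Omega)^3:\operatorname{div}v=0\},\qquad V_2=\{K\in L^2(\Omega)^3:(K,\nabla\varphi)=0\ \ \forall\varphi\in H^1(\Omega)\}.$$

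The space $Y=V_1\times V_2$ carries the norm $\|(v,K)\|^2=\eta\|\nabla v\|_{L^2}^2+\sigma^{-1}\|K\|_{L^2}^2$, and $A:Y\to Y'$ is its Riesz map. As in [12],

$$b(u,v,w)=\varrho\int_\Omega(u\cdot\nabla)v\cdot w,\qquad c(u,v,w)=\int_\Omega(u\times v)\cdot w.$$

The Biot–Savart operator $\mathcal B=\mu\operatorname{curl}(-\Delta)^{-1}$ maps $L^2$ fields supported in a fixed ball continuously into $H^1(\mathbb R^3)^3$. For solenoidal $J$ we have $\operatorname{curl}\mathcal BJ=\mu J$ and $\operatorname{div}\mathcal BJ=0$. Moreover,

$$\mathcal B(\operatorname{curl}a)=\mu\,\mathbb Pa\qquad\text{for }a\in C_c^\infty(\mathbb R^3)^3,\tag{2.1}$$

where $\mathbb P=1-\nabla\Delta^{-1}\operatorname{div}$ is the Helmholtz projection of $\mathbb R^3$.

Given a smooth, relatively open part $\Gamma$ of $\partial\Omega$, the subscript "loc" refers to compact subsets of $\Omega\cup\Gamma$ unless another set is named. We use the following standard facts, valid for $1<p<\infty$.

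LEMMA 2.1 (local regularity).

1. *A solution in $H^1\times L^2$ of the Stokes system with right-hand side in $W^{l,p}_{\rm loc}$, $l\in\{0,1\}$, and smooth Dirichlet data on $\Gamma$ lies in $W^{l+2,p}_{\rm loc}\times W^{l+1,p}_{\rm loc}$* [10, Chap. IV].
2. *An $H^1$ solution of the Poisson equation with right-hand side in $L^p_{\rm loc}$ and Neumann data in $W^{1-1/p,p}_{\rm loc}(\Gamma)$ lies in $W^{2,p}_{\rm loc}$.*
3. *On an open set $G$, a field with divergence and curl in $L^p_{\rm loc}(G)$ lies in $W^{1,p}_{\rm loc}(G)$. If $\Delta\vartheta=\operatorname{div}F$ with $F\in L^p_{\rm loc}(G)$, then $\nabla\vartheta\in L^p_{\rm loc}(G)$.*

For a scalar $\varphi$ and a vector field $E$, define the Dirac operator

$$\mathcal D(\varphi,E)=(-\operatorname{div}E,\ \nabla\varphi+\operatorname{curl}E).$$

It acts componentwise on tuples of such pairs.

LEMMA 2.2 (unique continuation). *Let $G\subset\mathbb R^3$ be open and connected, and let $U\in H^1_{\rm loc}(G)$ satisfy $|\mathcal DU|\le V|U|$ with $V\in L^6_{\rm loc}(G)$. If $U$ vanishes on a nonempty open set, then $U=0$.*

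Sharper results are known [16]. An elementary proof of this case is given in Appendix B.

## 3. The optimal control problem

A conductor $\Omega_{\rm inj}$ is attached to the vessel, and $\Omega_{\rm ext}$ is a separate coil. The possible injected currents form the Hilbert space

$$\mathcal W=\{w\in H^1(\Omega_{\rm inj})^3:\ \operatorname{div}w=0,\ \ w\text{ is tangential on }\partial\Omega_{\rm inj}\setminus\partial\Omega\}.$$

*Assumption* 3.1 (problem data).

1. $\Omega$, $\Omega_{\rm inj}$, and $\Omega_{\rm ext}$ are mutually disjoint bounded Lipschitz domains.
2. $h\in H^{1/2}(\partial\Omega)^3$ satisfies $\int_{\partial\Omega}h\cdot n=0$, and $g\in L^6(\Omega)^3$.
3. $\widetilde J_{\rm inj}\in\mathcal W$. The fields $\widetilde J_{\rm ext}\in L^2(\Omega_{\rm ext})^3$ and $\widetilde B_{\rm mag}\in L^2(\mathbb R^3)^3$ are solenoidal in $\mathbb R^3$, and $\widetilde B_{\rm mag}|_\Omega\in W^{1,6}(\Omega)^3$.
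4. There is an open ball $O$ such that $\Gamma=O\cap\partial\Omega$ is a nonempty connected smooth surface, $O\setminus\overline\Omega$ is a connected subset of $\Omega_{\rm inj}$, and $h$ is smooth on $\Gamma$.

This assumption is in force throughout. We fix a closed subspace $W\subset\mathcal W$ that contains

$$\{\operatorname{curl}a|_{\Omega_{\rm inj}}:\ a\in C_c^\infty(O)^3\}.\tag{3.1}$$

The smallest choice, the closure of (3.1), only redistributes current inside $O$ and carries no net current into the fluid. The largest choice is $W=\mathcal W$. Let $\{0\}=W_0\subset W_1\subset\cdots$ be finite-dimensional subspaces whose union is dense in $W$, and put $W_\infty=W$.

Fix a solenoidal $u_0\in H^1(\Omega)^3$ with trace $h$. For $w\in\mathcal W$, let $\Lambda w$ be the gradient of the harmonic function in $\Omega$ whose normal derivative is $w\cdot n$ on $\partial\Omega\cap\partial\Omega_{\rm inj}$ and zero elsewhere. Then $w+\Lambda w$ is solenoidal in $\mathbb R^3$.

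The unknown is $x=(y,I,w)\in X=Y\times\mathbb R^3\times W$, with state $y=(\widehat u,\widehat J)$ and amplitudes $I=(I_{\rm ext},I_{\rm inj},I_{\rm mag})$. It determines the fields

$$\begin{aligned}J_{\rm inj}&=I_{\rm inj}\widetilde J_{\rm inj}+w,\qquad u=\widehat u+u_0,\qquad J=\widehat J+\Lambda J_{\rm inj},\\ B&=\mathcal B(J+J_{\rm inj}+I_{\rm ext}\widetilde J_{\rm ext})+I_{\rm mag}\widetilde B_{\rm mag}.\end{aligned}\tag{3.2}$$

The variational form of (1.1)–(1.2) is $e(x)=0$, where $e:X\to Y'$ is given by

$$\langle e(x),(v,K)\rangle=\eta(\nabla u,\nabla v)+b(u,u,v)-c(J,B,v)-(g,v)+\sigma^{-1}(J,K)+c(K,B,u).$$

The objective is

$$\begin{aligned}f(x)={}&\frac{\alpha_u}2\|u-u_{\rm d}\|^2_{L^2(\Omega_u)}+\frac{\alpha_B}2\|B-B_{\rm d}\|^2_{L^2(\Omega_B)}+\frac{\alpha_J}2\|J-J_{\rm d}\|^2_{L^2(\Omega_J)}\\&+\frac{\gamma_{\rm ext}}2I_{\rm ext}^2+\frac{\gamma_{\rm inj}}2I_{\rm inj}^2+\frac{\gamma_{\rm mag}}2I_{\rm mag}^2+\frac{\gamma_w}2\|w\|_W^2 .\end{aligned}$$

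Here $\Omega_u,\Omega_J\subset\Omega$ and $\Omega_B\subset\mathbb R^3$ are open, and the targets are square integrable. The weights $\alpha$ are nonnegative and the weights $\gamma$ are positive. Let $U_{\rm ad}\subset\mathbb R^3$ be closed and convex with $0\in U_{\rm ad}$. For $0\le N\le\infty$ we consider

$$\text{minimize } f(x)\ \text{ over }x\in Y\times U_{\rm ad}\times W_N\ \text{ subject to }e(x)=0.\tag{$\mathrm P_N$}$$

The problem of [12] is $(\mathrm P_0)$ with $U_{\rm ad}=\{|I_{\rm inj}|\le r\}$ and small $r$ and $h$.

PROPOSITION 3.2 (existence). *Suppose that $h$ has zero flux through each component of $\partial\Omega$ and that one of the following holds:*

(i) *$h\cdot n=0$;*

(ii) *$\alpha_B>0$, and $\mathbb R^3\setminus\overline\Omega$ is connected and meets $\Omega_B$;*

(iii) *$\alpha_J>0$ and $\Omega_J=\Omega$.*

*Then each $(\mathrm P_N)$ has a global minimizer, and the global minimizers are bounded independently of $N$. In case* (i) *the state equation is solvable for every control.*

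*Proof.* See Appendix A. ∎

A direction $z\in X$ produces increments $(\delta u,\delta J,\delta B)$ through the linear part of (3.2). For $\lambda=(v,K)\in Y$ we set

$$E=\sigma^{-1}K-B\times v,\qquad F=v\times J+K\times u,$$

both extended by zero outside $\Omega$. Then

$$\begin{aligned}\langle e'(x)z,\lambda\rangle={}&\eta(\nabla\delta u,\nabla v)+b(\delta u,u,v)+b(u,\delta u,v)+c(K,B,\delta u)\\&+(E,\delta J)-(F,\delta B).\end{aligned}\tag{3.3}$$

The second derivative $e''$ is constant. The symmetric bilinear form $Q_\lambda=\frac12\langle e''(\cdot,\cdot),\lambda\rangle$ satisfies

$$Q_\lambda(z,z)=b(\delta u,\delta u,v)-c(\delta J,\delta B,v)+c(K,\delta B,\delta u).\tag{3.4}$$

LEMMA 3.3 (linearized PDE constraint). *We have $e(x)=Ay+\mathcal K(x)$, where $\mathcal K$ maps weakly convergent sequences to convergent ones, and so does $e''$. If $x_n\rightharpoonup x$, then $e'(x_n)\to e'(x)$ in operator norm. The operator $e_y(x)-A$ is compact.*

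*Proof.* If $x_n\rightharpoonup x$, then $u_n\to u$ and $B_n\to B$ in $L^4(\Omega)$, and $J_n\rightharpoonup J$ in $L^2(\Omega)$. Hence $u_n\otimes u_n$ and $u_n\times B_n$ converge in $L^2$. The product $J_n\times B_n$ converges weakly in $L^{4/3}$, and thus strongly in $H^{-1}$. Since $b(u,u,v)=-b(u,v,u)$ and $(\Lambda J_{\rm inj},K)=0$, the claim on $\mathcal K$ follows. It passes to the derivatives of the quadratic polynomial $\mathcal K$ by polarization. Finally, $e'(x_n)-e'(x)=e''(x_n-x,\cdot)$. ∎

Thus $e_y(x)$ is Fredholm of index zero. For a given $x$ we write $k=\dim\ker e_y(x)$ and let $P$ be the orthogonal projection onto the range of $e_y(x)$. The projection $1-P$ has rank $k$.

*Example* 3.4 (failure of surjectivity). We use a flow due to Yudovich; see [10, Chap. IX]. Let $\Omega$ be a solid torus of revolution at a positive distance from its axis. In cylindrical coordinates let $u=s\,r^{-3}\mathbf e_\theta$. Choose $h$ and $g$ so that $u$ solves (1.1) with $I=0$, $w=0$, and $J=B=0$. For axisymmetric $v$,

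$$(u\cdot\nabla)v+(v\cdot\nabla)u=-2s\,r^{-4}(v_\theta\mathbf e_r+v_r\mathbf e_\theta).$$

This defines $s$ times a nonzero compact symmetric form on the axisymmetric part of $V_1$. For suitable $s$ there is therefore an axisymmetric $v\ne0$ such that the first three terms of (3.3) sum to zero for all axisymmetric $\delta u\in V_1$. Averaging over rotations extends this to all $\delta u\in V_1$.

With $K=0$ we have $E=F=0$. So $(v,0)$ annihilates the range of $e'(x)$, whatever currents are controlled. For $u_{\rm d}=u$ and $B_{\rm d}=J_{\rm d}=0$, this point is a global minimizer.

We now study such annihilators. Put $Z_N=Y\times\{0\}\times W_N$ and $Z=Z_\infty$. We call $\lambda\in Y\setminus\{0\}$ *abnormal* at $x$ if $e(x)=0$ and $\langle e'(x)z,\lambda\rangle=0$ for all $z\in Z$.

Let $\Omega^*=\Omega\cup O$. To $a\in C_c^\infty(\Omega^*)^3$ we assign the direction $z[a]$ with components

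$$w=\operatorname{curl}a|_{\Omega_{\rm inj}},\qquad \widehat u=0,\qquad \widehat J=\operatorname{curl}a|_\Omega-\Lambda w,\qquad I=0.$$

A partition of unity shows that $w$ belongs to (3.1). Moreover $\widehat J\in V_2$, because $\operatorname{curl}a$ and $w+\Lambda w$ are both solenoidal in $\mathbb R^3$. So $z[a]\in Z$, and by (2.1) its increments are

$$\delta u=0,\qquad \delta J=\operatorname{curl}a|_\Omega,\qquad \delta B=\mu\,\mathbb Pa.\tag{3.5}$$

LEMMA 3.5 (abnormal multipliers near the electrode). *Let $\lambda=(v,K)$ be abnormal at $x$. Then*

$$u\in W^{2,6}_{\rm loc},\qquad J\in H^1_{\rm loc},\qquad B,K\in W^{1,6}_{\rm loc},\qquad v\in W^{3,6}_{\rm loc}.$$

*Moreover, $K=0$ on $\Gamma$, and at least one of $\nabla v$ and $\nabla^2v$ does not vanish identically on $\Gamma$.*

*Proof. Step 1: the state.* We apply Lemma 2.1 repeatedly. The terms $(u\cdot\nabla)u$ and $J\times B$ lie in $L^{3/2}$, so $u\in W^{2,3/2}_{\rm loc}$. With $B\in H^1(\Omega)$ this gives $u\times B\in W^{1,15/8}_{\rm loc}$. The potential satisfies

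$$\Delta\phi=\operatorname{div}(u\times B)\ \text{ in }\Omega,\qquad \partial_n\phi=(u\times B-\sigma^{-1}J_{\rm inj})\cdot n\ \text{ on }\Gamma.$$

Hence $J\in W^{1,15/8}_{\rm loc}\subset L^5_{\rm loc}$. The total current then lies in $L^5_{\rm loc}(\Omega^*)$, so $B\in W^{1,5}_{\rm loc}$ is locally bounded. A second pass gives $u\in H^2_{\rm loc}$, then $J\in H^1_{\rm loc}$, and finally $B\in W^{1,6}_{\rm loc}$ and $u\in W^{2,6}_{\rm loc}$.

*Step 2: the multiplier.* Varying $\delta u$ in (3.3) yields $q\in L^2(\Omega)$ with

$$-\eta\Delta v+\varrho(\nabla u)^\top v-\varrho(u\cdot\nabla)v+\nabla q=B\times K.\tag{3.6}$$

Thus $v\in H^2_{\rm loc}$ and $F\in L^{3/2}(\mathbb R^3)\cap L^2_{\rm loc}(\Omega^*)$. Write $\mathbb PF=F-\nabla\vartheta$. Inserting the directions $z[a]$ into (3.3) gives the first of the following equations. The second follows from $K\in V_2$ and $v\in H_0^1$.

$$\operatorname{curl}E+\mu\nabla\vartheta=\mu F,\qquad \operatorname{div}E=B\cdot\operatorname{curl}v-v\cdot\operatorname{curl}B\qquad\text{in }\Omega^*.\tag{3.7}$$

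Here $v$ is extended by zero. The point is that (3.7) holds across $\Gamma$.

Since $\Delta\vartheta=\operatorname{div}F$, Lemma 2.1(3) gives $E\in H^1_{\rm loc}(\Omega^*)$. Then $F\in L^6_{\rm loc}(\Omega^*)$, and so $E,\vartheta\in W^{1,6}_{\rm loc}(\Omega^*)$. Consequently $K=\sigma(E+B\times v)$ lies in $W^{1,6}_{\rm loc}$ and vanishes on $\Gamma$. Two more applications of Lemma 2.1(1) to (3.6) give $v\in W^{3,6}_{\rm loc}$ and $q\in W^{2,6}_{\rm loc}$. By (3.7), $\vartheta$ is constant on $O\setminus\overline\Omega$, and we take this constant to be zero.

*Step 3: nonvanishing.* Suppose that $\nabla v$ and $\nabla^2v$ both vanish on $\Gamma$. By (3.6), $\nabla q=0$ on $\Gamma$, so we may assume that $q=0$ there. Set $\omega=\operatorname{curl}v$ and $\widetilde q=q-\varrho\,u\cdot v$. Then (3.6) becomes

$$\eta\operatorname{curl}\omega+\nabla\widetilde q=B\times K+\varrho\,\omega\times u-2\varrho(\nabla u)^\top v.\tag{3.8}$$

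The functions $v$, $\omega$, and $\widetilde q$ vanish on $\Gamma$. After extension by zero,

$$U=\big((0,v),\ (\widetilde q,\eta\omega),\ (\mu\vartheta,E)\big)$$

lies in $H^1_{\rm loc}(\Omega^*)$ and vanishes on $O\setminus\overline\Omega$. Substituting $K=\sigma(E+B\times v)$ in (3.7) and (3.8) shows that $|\mathcal DU|\le V|U|$. Step 1 gives $V\in L^6_{\rm loc}(\Omega^*)$, since $u$, $\nabla u$, and $B$ are locally bounded and $J,\operatorname{curl}B\in L^6_{\rm loc}$. Lemma 2.2 yields $v=0$ and $E=0$. Hence $\lambda=0$, a contradiction. ∎

PROPOSITION 3.6 (infinite index). *If $\lambda$ is abnormal at $x$, then $Q_\lambda$ is negative definite on subspaces of $Z\cap\ker e'(x)$ of arbitrarily large finite dimension.*

*Proof.* We combine a concentrated electrode current with the field of small current loops just behind the electrode. Their Lorentz force detects the first nonzero derivative of $v$ on $\Gamma$.

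*Step 1: the base point.* By Lemma 3.5, $v$ is of class $C^2$ up to $\Gamma$, and there is a smallest $m\in\{1,2\}$ with $\nabla^mv\not\equiv0$ on $\Gamma$.

In local coordinates $(\xi',\xi_3)$ that flatten $\Gamma$, the function $\sup_{\xi_3}|J(\xi',\xi_3)|^2$ is locally integrable in $\xi'$, because $J\in H^1_{\rm loc}$. Its Hardy–Littlewood maximal function is finite almost everywhere. We can therefore place the origin at a point of $\Gamma$ where $\nabla^mv\neq0$ and

$$\int_{\Omega\cap\{|\xi|<t\}}|J|^2\le Ct^3\qquad(t>0).$$

Rotate so that $n(0)=\mathbf e_3$. Since $\nabla^{m-1}v$ vanishes on $\Gamma$, the only nonzero derivative of order $m$ at the origin is $\partial_3^mv(0)$. It is tangential because $\operatorname{div}v=0$. After a further rotation,

$$v(\xi)=\tau\,\xi_3^m\,\mathbf e_1+o(|\xi|^m),\qquad\tau\ne0.\tag{3.9}$$

Write $\varphi^\varepsilon(\xi)=\varepsilon^{-3/2}\varphi(\xi/\varepsilon)$, and let $\kappa(\xi)=(1+|\xi|)^{-6}$. Suppose that $G\in L^2(\Omega)$ satisfies $\int_{\Omega\cap\{|\xi|<t\}}|G|^2\le Ct^{3+2s}$ for small $t$, where $0\le s\le2$. Summation over the shells $|\xi|\sim2^i\varepsilon$ gives

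$$\|\kappa^\varepsilon G\|_{L^2(\Omega)}\le C\varepsilon^s,\qquad\|\kappa^\varepsilon G\|_{L^{6/5}(\Omega)}\le C\varepsilon^{s+1}.\tag{3.10}$$

By Lemma 3.5, this applies with the following exponents:

| $G$ | $1,\ u,\ J,\ B$ | $K$ | $u-u(0)$ | $v$ |
|---|---|---|---|---|
| $s$ | $0$ | $1/2$ | $1$ | $m$ |

Outside any fixed neighborhood of the origin, $\kappa^\varepsilon=O(\varepsilon^{9/2})$ uniformly.

*Step 2: the probing currents.* Let $D=\{|\xi-\mathbf e_3|<1/2\}$. Take $\zeta\in C_c^\infty(D)$ radial about $\mathbf e_3$ with integral one. With a constant $\beta$ to be chosen, define

$$\Theta=-\frac1{8\pi}\partial_3^6(|\cdot|*\zeta),\qquad\Phi=\Delta\Theta,\qquad\Pi=\beta\,\Phi\,\mathbf e_2+\sigma\operatorname{curl}(\Theta\,u(0)).$$

Then $\Delta\Phi=\partial_3^6\zeta$, and $|\nabla^i\Phi|+|\nabla^i\Pi|\le C_i(1+|\xi|)^{-6-i}$. Outside $D$ we have $\Phi=-\frac1{4\pi}\partial_3^6|\xi-\mathbf e_3|^{-1}$ and

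$$j:=\operatorname{curl}\operatorname{curl}\Pi=\beta\,\nabla\partial_2\Phi+\sigma\,u(0)\times\nabla\Phi.\tag{3.11}$$

The first component of $\nabla\partial_2\Phi\times\nabla\Phi$ equals $\partial_2(\partial_2\Phi\,\partial_3\Phi)-\partial_3(|\partial_2\Phi|^2)$. Therefore

$$\int_{\xi_3<0}\xi_3^m\,(\nabla\partial_2\Phi\times\nabla\Phi)\cdot\mathbf e_1=m\int_{\xi_3<0}\xi_3^{m-1}|\partial_2\Phi|^2\ne0,$$

and we can fix $\beta$ so that

$$\int_{\xi_3<0}\tau\,\xi_3^m\,(j\times\nabla\Phi)\cdot\mathbf e_1=1.\tag{3.12}$$

Let $\chi\in C_c^\infty(O)$ equal one near the origin. For small $\varepsilon$ we have $\varepsilon D\subset O\setminus\overline\Omega$, and we put

$$a_\varepsilon=\varepsilon^2\operatorname{curl}(\chi\,\Pi^\varepsilon)-\mu^{-1}(\partial_3^5\zeta)^\varepsilon\,\mathbf e_3,\qquad z_\varepsilon^0=z[a_\varepsilon].$$

The first term of $a_\varepsilon$ is solenoidal, so $\mathbb P$ leaves it unchanged. The second term vanishes in $\Omega$, and its image under $\mu\mathbb P$ equals $(\nabla\Phi)^\varepsilon$ there. By (3.5), the increments of $z_\varepsilon^0$ are $\delta u_\varepsilon=0$ and

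$$\delta J_\varepsilon=j^\varepsilon+O(\varepsilon\kappa^\varepsilon),\qquad\delta B_\varepsilon=(\nabla\Phi)^\varepsilon+O(\varepsilon\kappa^\varepsilon)\qquad\text{pointwise in }\Omega.\tag{3.13}$$

In particular, both are $O(\kappa^\varepsilon)$.

By (3.4), $Q_\lambda(z_\varepsilon^0,z_\varepsilon^0)=-c(\delta J_\varepsilon,\delta B_\varepsilon,v)$. By (3.10), the error terms in (3.13) contribute $O(\varepsilon^{m+1})$. In the main term we rescale by $\varepsilon$ and use (3.9), (3.12), and dominated convergence near the origin. The region away from the origin contributes $O(\varepsilon^9)$. Thus

$$Q_\lambda(z_\varepsilon^0,z_\varepsilon^0)=-\varepsilon^m+o(\varepsilon^m).\tag{3.14}$$

For any $z'\in Z$ we have

$$2Q_\lambda(z_\varepsilon^0,z')=-c(\delta J_\varepsilon,\delta B',v)-c(\delta J',\delta B_\varepsilon,v)+c(K,\delta B_\varepsilon,\delta u').$$

We estimate $\delta B'$ and $\delta u'$ in $L^6$ and $\delta J'$ in $L^2$. Then (3.10) gives

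$$|Q_\lambda(z_\varepsilon^0,z')|\le C(\varepsilon^m+\varepsilon^{3/2})\|z'\|.\tag{3.15}$$

*Step 3: correction.* The momentum component of $e'(x)z_\varepsilon^0$ is represented by $-\delta J_\varepsilon\times B-J\times\delta B_\varepsilon$. By (3.10), this field is $O(\varepsilon)$ in $L^{6/5}$. By (3.11) and (3.13), the other component is represented by

$$\sigma^{-1}\delta J_\varepsilon-u\times\delta B_\varepsilon=\sigma^{-1}\beta\,(\nabla\partial_2\Phi)^\varepsilon+O\big((|u-u(0)|+\varepsilon+\varepsilon|u|)\,\kappa^\varepsilon\big).$$

The gradient annihilates $V_2$, and the remainder is $O(\varepsilon)$ in $L^2$. Away from any neighborhood of the origin, the momentum term and this remainder are $O(\varepsilon^{9/2})$ in the same norms. It follows that $\varepsilon^{-1}e'(x)z_\varepsilon^0\rightharpoonup0$ in $Y'$.

Let $S:Y'\to Y$ be bounded and linear with $e_y(x)S=P$. Put

$$y_\varepsilon=-Se'(x)z_\varepsilon^0,\qquad z_\varepsilon=z_\varepsilon^0+y_\varepsilon.$$

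Then $z_\varepsilon$ belongs to $\mathcal N'=\{z\in Z:Pe'(x)z=0\}$, and $\varepsilon^{-1}y_\varepsilon\rightharpoonup0$. By Lemma 3.3, $Q_\lambda(y_\varepsilon,y_\varepsilon)=o(\varepsilon^2)$, and $Q_\lambda(y_\varepsilon,z')=o(\varepsilon)$ for each fixed $z'$. By (3.15), $Q_\lambda(z_\varepsilon^0,y_\varepsilon)=O(\varepsilon^{m+1}+\varepsilon^{5/2})$. Since $m\le2$, (3.14) and (3.15) yield

$$\varepsilon^{-m}Q_\lambda(z_\varepsilon,z_\varepsilon)\to-1,\qquad\varepsilon^{-m/2}Q_\lambda(z_\varepsilon,z')\to0\quad\text{for each fixed }z'\in Z.\tag{3.16}$$

*Step 4: conclusion.* Suppose that $Q_\lambda$ is negative definite on a finite-dimensional subspace $\mathcal E\subset\mathcal N'$. Append $\varepsilon^{-m/2}z_\varepsilon$ to a basis of $\mathcal E$. By (3.16), the matrix of $Q_\lambda$ on the enlarged family converges to a negative definite block diagonal matrix. For small $\varepsilon$ the family therefore spans a negative definite subspace of one more dimension.

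By induction, $\mathcal N'$ contains such subspaces of every finite dimension. Since $Z\cap\ker e'(x)$ has codimension at most $k$ in $\mathcal N'$, the claim follows. ∎

Compactness turns this into an alternative that is uniform on bounded sets and takes the place of a constraint qualification.

PROPOSITION 3.7 (first or second order regularity). *For every $R>0$ there are $\delta>0$ and $N_0\in\mathbb N$ with the following property. Let $N_0\le N\le\infty$, $\|x\|\le R$, $\|e(x)\|\le\delta$, and $\|\lambda\|=1$. Then some $z\in Z_N$ with $\|z\|\le1$ satisfies one of the conditions*

(a) $\langle e'(x)z,\lambda\rangle\ge\delta$;

(b) $e'(x)z=0$ *and* $\langle e''(z,z),\lambda\rangle\le-\delta$.

*Proof.* Otherwise there are $N_n\ge n$, $x_n$, and $\lambda_n$ that violate the assertion for $\delta=1/n$. Along a subsequence, $x_n\rightharpoonup x$. By Lemma 3.3, $e(x)=0$ and $e'(x_n)\to e'(x)$ in norm.

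The failure of (a) gives $e_y(x)^*\lambda_n\to0$. Since $e_y(x)^*-A$ is compact, a subsequence of $\lambda_n$ converges to a unit vector $\lambda$. The failure of (a) and the density of $\bigcup_{N<\infty}Z_N$ in $Z$ show that $\lambda$ is abnormal at $x$. Proposition 3.6 provides $c_0>0$ and a subspace $\mathcal E\subset Z\cap\ker e'(x)$ of dimension $k+1$ on which $\langle e''(z,z),\lambda\rangle\le-c_0\|z\|^2$.

Let $P_n$ be the orthogonal projection onto $Z_{N_n}$. For large $n$, the operator $Pe_y(x_n)$ maps $(\ker e_y(x))^\perp$ bijectively onto the range of $P$, with a uniformly bounded inverse $S_n$. Define

$$T_nz=P_nz-S_nPe'(x_n)P_nz\in Z_{N_n},\qquad z\in\mathcal E.$$

Then $Pe'(x_n)T_n=0$, and $T_n$ converges in norm to the inclusion of $\mathcal E$. The operator $(1-P)e'(x_n)T_n$ has rank at most $k$. So there are unit vectors $z_n\in\mathcal E$ with $e'(x_n)T_nz_n=0$. For large $n$, the normalized vector $T_nz_n$ satisfies (b) with $\delta=c_0/2$. This is a contradiction. ∎

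To state the main result, we define for $(v,K)\in Y$ and $\psi\in H^1(\Omega)/\mathbb R$

$$\begin{aligned}\mathcal G(\delta B)&=c(K,\delta B,u)-c(J,\delta B,v)+\alpha_B(B-B_{\rm d},\delta B)_{\Omega_B},\\ \mathcal H(w')&=\mathcal G(\mathcal Bw')-\int_{\partial\Omega\cap\partial\Omega_{\rm inj}}(w'\cdot n)\,\psi.\end{aligned}$$

THEOREM 3.8 (optimality system). *Let Assumption* 3.1 *hold. For every $R>0$ there are $N_0\in\mathbb N$ and $C_R>0$ such that the following is true for $N_0\le N\le\infty$. If $x$ is a local minimizer of $(\mathrm P_N)$ with $\|x\|\le R$, then there exist $(v,K)\in Y$ with $\|(v,K)\|\le C_R$, $q\in L^2(\Omega)/\mathbb R$, and $\psi\in H^1(\Omega)/\mathbb R$ that satisfy the adjoint equations*

$$\begin{aligned}&\eta(\nabla\delta u,\nabla v)+b(\delta u,u,v)+b(u,\delta u,v)+c(K,B,\delta u)\\&\qquad-(q,\operatorname{div}\delta u)+\alpha_u(u-u_{\rm d},\delta u)_{\Omega_u}=0,\end{aligned}\tag{3.17a}$$

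$$\sigma^{-1}(\delta J,K)-c(\delta J,B,v)+\mathcal G(\mathcal B\delta J)+(\delta J,\nabla\psi)+\alpha_J(J-J_{\rm d},\delta J)_{\Omega_J}=0\tag{3.17b}$$

*for all $\delta u\in H_0^1(\Omega)^3$ and $\delta J\in L^2(\Omega)^3$, and the optimality conditions*

$$\begin{pmatrix}\mathcal G(\mathcal B\widetilde J_{\rm ext})+\gamma_{\rm ext}I_{\rm ext}\\ \mathcal H(\widetilde J_{\rm inj})+\gamma_{\rm inj}I_{\rm inj}\\ \mathcal G(\widetilde B_{\rm mag})+\gamma_{\rm mag}I_{\rm mag}\end{pmatrix}\cdot(I'-I)\ge0\qquad\text{for all }I'\in U_{\rm ad},\tag{3.17c}$$

$$\mathcal H(w')+\gamma_w(w,w')_W=0\qquad\text{for all }w'\in W_N.\tag{3.17d}$$

*The number $N_0$ does not depend on $f$ or $U_{\rm ad}$. In particular, every local minimizer of $(\mathrm P_\infty)$ satisfies* (3.17).

*Proof.* Take $\delta$ and $N_0$ from Proposition 3.7 for the radius $R+1$. Let $\mathcal C=Y\times U_{\rm ad}\times W_N$. Choose $t\in(0,1]$ such that $x$ is optimal among the feasible points within distance $t$. By weak lower semicontinuity, the functional

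$$x'\mapsto f(x')+\tfrac12\|x'-x\|^2+\tfrac n2\|e(x')\|_{Y'}^2$$

has a minimizer $x_n$ on $\{x'\in\mathcal C:\|x'-x\|\le t\}$. Its value is at most $f(x)$, so $e(x_n)\to0$. If a subsequence converges weakly to $x^*$, then $x^*$ is feasible, and along this subsequence

$$f(x^*)+\tfrac12\limsup\|x_n-x\|^2\le f(x)\le f(x^*).$$

Hence $x_n\to x$, and the ball constraint is inactive for large $n$.

Put $\lambda_n=nA^{-1}e(x_n)$. Minimality gives

$$f'(x_n)(x'-x_n)+(x_n-x,x'-x_n)_X+\langle e'(x_n)(x'-x_n),\lambda_n\rangle\ge0\tag{3.18}$$

for all $x'\in\mathcal C$, and

$$f''(z,z)+\|z\|^2+\langle e''(z,z),\lambda_n\rangle+n\|e'(x_n)z\|^2\ge0\tag{3.19}$$

for all $z\in Z_N$.

If $\lambda_n\neq0$ and $n$ is large, apply Proposition 3.7 to $x_n$ and $\lambda_n/\|\lambda_n\|$. In case (a), (3.18) with $x'=x_n-z$ gives $\delta\|\lambda_n\|\le\|f'(x_n)\|+1$. In case (b), (3.19) gives $\delta\|\lambda_n\|\le\|f''\|+1$. Thus $\lambda_n$ is bounded by a constant $C_R$ that is independent of $N$ and $x$. A weak cluster point $\lambda=(v,K)$ satisfies

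$$f'(x)(x'-x)+\langle e'(x)(x'-x),\lambda\rangle\ge0\qquad\text{for all }x'\in\mathcal C.\tag{3.20}$$

Variations of $y$ give (3.17a) and (3.17b) on $V_1$ and $V_2$. De Rham's lemma and the Helmholtz decomposition then supply $q$ and $\psi$. A variation $w'$ of the injected current has increments $\delta J=\Lambda w'$ and $\delta B=\mathcal B\Lambda w'+\mathcal Bw'$. By (3.17b), the terms involving $\Lambda w'$ add up to $-(\Lambda w',\nabla\psi)$, which is the boundary term in $\mathcal H$. Variations of $I$ and $w$ in (3.20) therefore give (3.17c) and (3.17d). ∎

Equations (3.17a)–(3.17c) are the optimality system of [12]. The multiplier need not be unique, since in Example 3.4 any multiple of $(v,0)$ can be added to it. Combining the theorem with Proposition 3.2 gives a statement whose hypotheses concern only the data.

COROLLARY 3.9 (global minimizers). *Under the hypotheses of Proposition* 3.2*, for $N=\infty$ and for all sufficiently large finite $N$, problem $(\mathrm P_N)$ has a global minimizer, and every global minimizer satisfies* (3.17).

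## 4. The problem with three scalar controls

We return to the controls of [12], with $U_{\rm ad}=\{|I_{\rm inj}|\le r\}$ and arbitrary $0<r\le\infty$. For a fixed $w\in W$, let $(\mathrm P^w)$ denote problem $(\mathrm P_0)$ with the profile $\widetilde J_{\rm inj}+w$ in place of $\widetilde J_{\rm inj}$. Its constraint is

$$\widetilde e(y,I,w):=e(y,I,I_{\rm inj}w)=0.$$

We do not know that $\widetilde e$ is a submersion, so the Sard–Smale theorem cannot be applied directly. Proposition 3.6 fills this gap.

THEOREM 4.1 (generic profiles). *Let Assumption* 3.1 *hold. There is a residual, hence dense, set of $w\in W$, independent of the objective, with the following properties.*

1. *At every feasible point of $(\mathrm P^w)$ with $I_{\rm inj}\ne0$, the derivative of $\widetilde e$ with respect to $(y,I)$ is surjective. If $|I_{\rm inj}|=r$, so is the derivative with respect to $(y,I_{\rm ext},I_{\rm mag})$.*
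2. *Every local minimizer of $(\mathrm P^w)$ with $I_{\rm inj}\neq0$ has exactly one multiplier $(v,q,K,\psi)$ satisfying* (3.17a)–(3.17c) *for the profile $\widetilde J_{\rm inj}+w$.*

*If $h=0$ and $g=0$, the restriction $I_{\rm inj}\ne0$ can be omitted.*

*Proof. Step 1: excluding abnormal multipliers.* For $\theta=(y,I,\lambda)$ and $x=(y,I,I_{\rm inj}w)$, define the polynomial map

$$\Psi(\theta,w)=\big(e(x),\ (e'(x)^*\lambda)|_Z\big)\in Y'\times Z'.$$

Let $\Sigma\subset W$ be the set of those $w$ for which $\Psi(\cdot,w)$ has a zero with $I_{\rm inj}\ne0$ and $\lambda\ne0$. We claim that $\Sigma$ is meager.

Fix such a zero and let $L=\Psi_\theta$. If we freeze $I$ and restrict the second component from $Z$ to $Y$, then $L$ becomes block triangular with Fredholm diagonal entries $e_y(x)$ and $e_y(x)^*$. Hence $L$ has a finite-dimensional kernel and closed range.

Consider the solutions of $\Psi'(\delta y,0,\delta\lambda,\delta w)=0$, where the zero entry is $\delta I$. The directions $z=(\delta y,0,I_{\rm inj}\delta w)$ obtained from them form a subspace $\mathcal N_0$ of $\mathcal N=Z\cap\ker e'(x)$. They satisfy

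$$\langle e''(z,z'),\lambda\rangle+\langle e'(x)z',\delta\lambda\rangle=0\qquad\text{for all }z'\in Z.$$

Taking $z'=z$ shows that $Q_\lambda(z,z)=0$ on $\mathcal N_0$. By Proposition 3.6, $\mathcal N_0$ has infinite codimension in $\mathcal N$. Since $\ker e_y(x)$ is finite-dimensional, the corresponding $\delta w$ form a subspace of infinite codimension in $W$. Allowing $\delta I\neq0$ enlarges this subspace by at most three dimensions. Hence

$$W^\circ=\{\delta w:\Psi_w\delta w\in\operatorname{ran}L\}$$

has infinite codimension as well.

Choose $W^\sharp\subset W$ with $W^\sharp\cap W^\circ=\{0\}$ and $\dim W^\sharp=\dim\ker L+1$. Let $W^\flat$ be its orthogonal complement. The restriction of $\Psi'$ to $(\ker L)^\perp\times W^\sharp$ is injective with closed range, so it has a bounded left inverse. Compose $\Psi$ with this left inverse and apply the implicit function theorem. All nearby zeros of $\Psi$ then satisfy

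$$w^\sharp=\Upsilon(\theta_0,w^\flat),$$

where $\Upsilon$ is smooth and $\theta_0$ is the component of $\theta$ in $\ker L$.

As $\theta_0$ and $w^\flat$ range over small closed balls, the points $w^\flat+\Upsilon(\theta_0,w^\flat)$ form a closed set, because the first ball is compact. This set meets each slice $w^\flat+W^\sharp$ in a Lebesgue null set, because $\dim\ker L<\dim W^\sharp$. It is therefore nowhere dense. By separability, countably many such neighborhoods cover all zeros under consideration. This proves the claim.

*Step 2: transversality.* Let $\mathcal T$ be the open set $\{I_{\rm inj}\ne0\}$ or, if $r<\infty$, one of the planes $\{I_{\rm inj}=\pm r\}$. The zeros of $\widetilde e$ in $Y\times\mathcal T\times W$ at which $\widetilde e_{(y,w)}$ is surjective form a separable smooth manifold. The range of $\widetilde e_{(y,w)}$ is the closed space $e'(x)Z$, so this manifold contains all zeros with $w\notin\Sigma$.

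Its projection to $W$ is a smooth Fredholm map. This map is a submersion exactly where the derivative of $\widetilde e$ along $Y\times\mathcal T$ is surjective. By the Sard–Smale theorem [20], the critical values of a smooth Fredholm map on a separable Banach manifold form a meager set. Removing these sets and $\Sigma$ proves part 1.

*Step 3: multipliers.* By part 1, the derivative is surjective on the directions in which the variables can move with both signs. The classical multiplier rule [18] thus gives (3.20) for $(\mathrm P^w)$, and hence (3.17a)–(3.17c). The difference of two multipliers annihilates the range of a surjective operator, so the multiplier is unique.

Finally, let $h=0$, $g=0$, and $I_{\rm inj}=0$. We may take $u_0=0$. Testing the state equation with $y$ gives $\|y\|^2=0$. At $y=0$, (3.3) gives $\langle e_y(x)\delta y,\delta y\rangle=\|\delta y\|^2$. So $e_y(x)$ is an isomorphism, and both conclusions hold at this point too. ∎

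## 5. Conclusion and outlook

Once the injected current can be redistributed near one smooth point of an electrode, the multiplier rule for the stationary MHD system needs neither small data nor surjectivity. For three scalar controls, surjectivity holds for generic profiles wherever the injected current is nonzero.

Three questions remain open. The number $N_0$ in Theorem 3.8 comes from a compactness argument and is not explicit. For three controls we make no assertion about exceptional profiles, nor about minimizers with $I_{\rm inj}=0$ when $h$ or $g$ is nonzero. For large through-flow, Proposition 3.2 gives optimal controls under (ii) or (iii), but it does not decide whether the state equation is solvable for every control.

## Appendix A. Proof of Proposition 3.2

Let $x_n$ have bounded controls and satisfy $Ay_n+t_n\mathcal K(x_n)=0$ with $t_n\in[0,1]$. In cases (ii) and (iii), assume in addition that $f(x_n)$ is bounded. We show that $y_n$ is bounded.

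Suppose that $M_n=\|y_n\|\to\infty$. Along a subsequence, $t_n\to t$, $y_n/M_n\rightharpoonup(u^*,J^*)\in Y$, and $J_{{\rm inj},n}\rightharpoonup w^*$ in $\mathcal W$. Then $B_n/M_n$ converges to $B^*=\mathcal BJ^*$, strongly in $L^4(\Omega)$ and weakly in $L^2(\mathbb R^3)$. We test the equation with $y_n$. The cubic terms in $y_n$ cancel, and division by $M_n^2$ gives in the limit

$$1+t\big[b(u^*,u_0,u^*)+c(J^*,B^*,u_0)-c(\Lambda w^*,B^*,u^*)\big]=0.\tag{A.1}$$

In particular $t>0$. Dividing the equation itself by $M_n^2$ now yields

$$b(u^*,u^*,v)=c(J^*,B^*,v),\qquad c(K,B^*,u^*)=0\qquad\text{for all }(v,K)\in Y.\tag{A.2}$$

We show that the bracket in (A.1) vanishes.

By (A.2), $B^*\times u^*$ is a gradient in $\Omega$. It belongs to $W_0^{1,3/2}(\Omega)\cap L^2(\Omega)$, so its extension by zero is curl-free and equals a gradient $\nabla\varphi$ on all of $\mathbb R^3$. Since $w^*+\Lambda w^*$ is solenoidal and compactly supported,

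$$c(\Lambda w^*,B^*,u^*)=\int_{\mathbb R^3}(w^*+\Lambda w^*)\cdot\nabla\varphi=0.$$

The other two terms sum to $\Xi=\int_\Omega G\cdot u_0$, where

$$G=J^*\times B^*-\varrho(u^*\cdot\nabla)u^*\in L^{3/2}(\Omega)^3.$$

By (A.2), $G=\nabla p^*$ with $p^*\in W^{1,3/2}(\Omega)$. So $\Xi$ does not depend on the choice of the solenoidal lifting $u_0$, and $\Xi=0$ in case (i).

In case (ii), the bound on $f$ forces $B^*=0$ on $\Omega_B$. The field $B^*$ is harmonic in the connected set $\mathbb R^3\setminus\overline\Omega$, so it vanishes there. In case (iii), $J^*=0$ and hence $B^*=0$. In both cases $B^*\in V_1$ and $\operatorname{curl}B^*=\mu J^*$. Integration by parts gives

$$\Xi=b(u^*,u_0,u^*)-(\mu\varrho)^{-1}b(B^*,u_0,B^*).$$

Under the flux condition, Hopf's lemma [11, Chap. IV, Lem. 2.3] provides, for every $\varepsilon>0$, a solenoidal lifting with $|b(v,u_0,v)|\le\varepsilon\|\nabla v\|_{L^2}^2$ for all $v\in V_1$. Hence $\Xi=0$ again. This contradicts (A.1), so $y_n$ is bounded.

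In case (i), this bound and the Leray–Schauder theorem give a solution for every control. In all cases, the flux condition guarantees a solution of the stationary Navier–Stokes problem [11, Chap. IV, Thm. 2.3]. Together with $I=0$, $w=0$, and $J=0$, it defines a point $x^0$ that is feasible for every $N$.

The feasible points with $f\le f(x^0)$ have bounded controls, and hence bounded states by the above, uniformly in $N$. By Lemma 3.3 the feasible set is weakly sequentially closed. Since $f$ is weakly lower semicontinuous, the infimum is attained. ∎

## Appendix B. Proof of Lemma 2.2

The operator $\mathcal D=\sum_i\mathsf a_i\partial_i$ is symmetric and satisfies $\mathcal D^2=-\Delta$. So the matrices $\mathsf a_i$ are antisymmetric, and $\mathsf a_i\mathsf a_j+\mathsf a_j\mathsf a_i=-2\delta_{ij}$. With $r=|\xi|$ and $t=\log r$, multiplication by the orthogonal matrix $-\sum_i\mathsf a_i\xi_i/r$ gives

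$$r|\mathcal DU|=|(\partial_t+L)U|,\qquad L=-\sum_{i<j}\mathsf a_i\mathsf a_j(\xi_i\partial_j-\xi_j\partial_i).$$

The operator $L$ is symmetric on the unit sphere.

Let $U\in H^1$ be supported in a fixed spherical shell about the origin, and let $\tau\ge1$. Put $\varphi=\tau e^{-t}=\tau/r$ and $U_\tau=e^\varphi U$. In $L^2(\mathbb R\times S^2)$, integration by parts gives

$$\|(\partial_t+L-\varphi')U_\tau\|^2=\|\partial_tU_\tau\|^2+\|(L-\varphi')U_\tau\|^2+\int\varphi''|U_\tau|^2 .$$

Hence $\|U_\tau\|_{L^2}\le C\tau^{-1/2}\|e^\varphi\mathcal DU\|_{L^2}$. It follows that

$$\|\nabla U_\tau\|_{L^2}=\|\mathcal DU_\tau\|_{L^2}\le C\tau^{1/2}\|e^\varphi\mathcal DU\|_{L^2}.$$

The inequality $\|U_\tau\|_{L^3}^2\le C\|U_\tau\|_{L^2}\|\nabla U_\tau\|_{L^2}$ now yields

$$\|e^{\tau/r}U\|_{L^3}\le C_0\|e^{\tau/r}\mathcal DU\|_{L^2},\tag{B.1}$$

with $C_0$ depending only on the shell.

Now let $U$ be as in the lemma. Suppose that $U=0$ for $r<r_0$ and that $\{r\le r_2\}\subset G$ for some $r_2>r_0$. Take $C_0$ for the shell $\{r_0/2<r<r_2\}$. Choose $r_1\in(r_0,r_2)$ with $C_0\|V\|_{L^6(r_0<r<r_1)}\le1/2$. Let $\chi\in C_c^\infty(\{r<r_2\})$ equal one for $r\le r_1$. Applying (B.1) to $\chi U$ and using Hölder's inequality, we obtain

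$$\|e^{\tau/r}U\|_{L^3(r<r_1)}\le2C_0\,e^{\tau/r_1}\|\mathcal D(\chi U)\|_{L^2(r>r_1)}.$$

Letting $\tau\to\infty$ shows that $U=0$ for $r<r_1$. Thus a ball on which $U$ vanishes can be enlarged as long as its closure stays in $G$. Since $G$ is connected, $U=0$. ∎

## References

[1] A. A. Agrachev and A. V. Sarychev, *Abnormal sub-Riemannian geodesics: Morse index and rigidity*, Ann. Inst. H. Poincaré Anal. Non Linéaire, 13 (1996), pp. 635–690.

[2] G. Alessandrini, *Singular solutions of elliptic equations and the determination of conductivity by boundary measurements*, J. Differential Equations, 84 (1990), pp. 252–272.

[3] G. V. Alekseev, *Solvability of control problems for stationary equations of magnetohydrodynamics of a viscous fluid*, Sibirsk. Mat. Zh., 45 (2004), pp. 243–263.

[4] A. V. Arutyunov, *Optimality Conditions: Abnormal and Degenerate Problems*, Kluwer, Dordrecht, 2000.

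[5] M. Badra and T. Takahashi, *On the Fattorini criterion for approximate controllability and stabilizability of parabolic systems*, ESAIM Control Optim. Calc. Var., 20 (2014), pp. 924–956.

[6] G. Bornia, M. Gunzburger, and S. Manservisi, *A distributed control approach for the boundary optimal control of the steady MHD equations*, Commun. Comput. Phys., 14 (2013), pp. 722–752.

[7] N. De Nitti, M. Rissel, and Z. Xu, *Controllability of incompressible MHD via degenerate magnetic forcing*, arXiv:2612.26130, 2026.

[8] P.-É. Druet, *Existence for the stationary MHD-equations coupled to heat transfer with nonlocal radiation effects*, Czechoslovak Math. J., 59 (2009), pp. 791–825.

[9] A. V. Fursikov, *Optimal Control of Distributed Systems. Theory and Applications*, AMS, Providence, RI, 2000.

[10] G. P. Galdi, *An Introduction to the Mathematical Theory of the Navier–Stokes Equations. Steady-State Problems*, 2nd ed., Springer, New York, 2011.

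[11] V. Girault and P.-A. Raviart, *Finite Element Methods for Navier–Stokes Equations*, Springer, Berlin, 1986.

[12] R. Griesse and K. Kunisch, *Optimal control for a stationary MHD system in velocity-current formulation*, SIAM J. Control Optim., 45 (2006), pp. 1822–1845.

[13] D. Henry, *Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations*, Cambridge University Press, Cambridge, 2005.

[14] M. Higaki and F. Sueur, *A Runge-type theorem by remote forcing for the linearized resistive MHD system*, arXiv:2606.28944, 2026.

[15] L. S. Hou and A. J. Meir, *Boundary optimal control of MHD flows*, Appl. Math. Optim., 32 (1995), pp. 143–162.

[16] D. Jerison, *Carleman inequalities for the Dirac and Laplace operators and unique continuation*, Adv. Math., 62 (1986), pp. 118–134.

[17] I. Lasiecka, B. Priyasad, and R. Triggiani, *Unique continuation of static over-determined magnetohydrodynamic equations*, arXiv:2502.15906, 2025.

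[18] H. Maurer and J. Zowe, *First and second order necessary and sufficient optimality conditions for infinite-dimensional programming problems*, Math. Programming, 16 (1979), pp. 98–110.

[19] A. J. Meir and P. G. Schmidt, *Analysis and numerical approximation of a stationary MHD flow problem with nonideal boundary*, SIAM J. Numer. Anal., 36 (1999), pp. 1304–1332.

[20] S. Smale, *An infinite dimensional version of Sard's theorem*, Amer. J. Math., 87 (1965), pp. 861–866.
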